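# THE EXACT STEP-LENGTH THRESHOLD OF AFFINE SCALING FOR DEGENERATE LINEAR AND CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** An affine-scaling method stays strictly feasible by moving at most a fraction $\alpha$ of the way to the boundary. With Dikin's scaling, the long-step method is known to solve degenerate linear programs when $\alpha\le 2/3$, and it can fail when $\alpha$ exceeds about $0.91$. We close this gap. For every $\alpha\in(2/3,1)$ there exist a linear program over a polytope, of dimension depending on $\alpha$, and a starting point from which the iterates converge to a nonoptimal vertex. Conversely, for $\alpha\le2/3$ we prove that all accumulation points are optimal for every continuously differentiable convex objective over a polytope, with no nondegeneracy assumption. Here the steps are found by backtracking, using bounded positive semidefinite model Hessians, possibly zero. Both results extend to the weights $x_i^p$ with $1\le p\le3$, for which the threshold is $2/(p+1)$. In particular, the square-root scaling $p=1$ permits every $\alpha<1$.

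**Key words:** *affine scaling, interior-point, degeneracy, step length, trust region, global convergence*

**Mathematics Subject Classification:** *90C51, 90C05, 90C25, 65K05*

## 1 Introduction

We study the problem

$$\begin{array}{rl}\text{minimize}& f(x)\\ \text{subject to}& Ax=b,\quad x\ge0,\end{array}\tag{1.1}$$

where $f$ is continuously differentiable and the feasible set $\boldsymbol F\subset\Re^n$ is bounded and contains a positive vector. No rank or nondegeneracy condition is imposed.

An affine-scaling method scales the variable $x_i$ by $x_i^{p/2}$, computes a step in the scaled variables, and shortens it so that it covers at most a fraction $\alpha$ of the distance to the boundary. Dikin [2] took $p=2$. The square roots in the Coleman–Li matrix [1] correspond to $p=1$. El-Sobky [3] uses that matrix together with equality constraints, damps the steps so that they may go almost all the way to the boundary, and assumes that the scaled constraint Jacobian has full rank. At a degenerate boundary point this rank can be lost. This suggests our question: for a given scaling, how long may the steps be when nothing is assumed about the rank? We answer it for linear constraints and pure power scalings. The sign switch of the Coleman–Li matrix is not used here.

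For linear programs and $p=2$, the question is classical. Tsuchiya and Muramatsu [18] proved convergence to an optimal solution for $\alpha\le2/3$; see also [9]. Hall and Vanderbei [6] showed that the *dual* estimates can oscillate when $\alpha>2/3$, but the primal limit in their example is still optimal. Mascarenhas [7] obtained a nonoptimal limit for $\alpha=0.999$, and Terlaky and Tsuchiya [14] extended this to all $\alpha$ above about $0.91$. To our knowledge, the interval between $2/3$ and $0.91$ has remained open. Other powers were studied for linear programs by Saigal [11] and by Zorkal'tsev [19], to whom the sufficient bound $2/(p+1)$ goes back.

Less is known for nonlinear objectives. The optimality results of Gonzaga and Carlos [4], Monteiro and Wang [10], and Tseng, Bomze and Schachinger [16] for general convex objectives assume primal nondegeneracy. Monteiro and Tsuchiya [8] removed this assumption for convex quadratics. Sun [12] removed it under a Hessian similarity condition, obtaining $\varepsilon$-optimality with steps of length $O(\varepsilon)$.

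We prove two results.

- If $p>1$ and $2/(p+1)<\alpha<1$, the long-step method converges to a nonoptimal vertex for some linear program and some starting point (Theorem 5.4).
- If $1\le p\le3$, $\alpha<1$ and $\alpha\le2/(p+1)$, a backtracking method with bounded positive semidefinite model Hessians has only optimal accumulation points when $f$ is convex. For general $f$, the limit of any convergent run is a KKT point (Theorem 4.8).

For the first result we prescribe a periodic behavior for the variables and then solve for a linear program that produces it. A separation argument shows that the equations can be solved as soon as $\alpha$ passes the threshold. Prescribing a cycle and averaging over its shifts is also used in [5], for the heavy-ball method. For the second result we show that the local potential argument of [9, 18] survives any perturbation of the cost vector that tends to zero, even though the iterates then need not converge.

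The $i$th component of $x_k$ is written $x_{k,i}$, or $x_i$ when $k$ is understood, and $x_J$ is the subvector indexed by $J$. We put $X=\operatorname{diag}(x)$ and $\nabla f_k=\nabla f(x_k)$. The vector of ones is $e$, and norms are Euclidean. For positive sequences, $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants.

Section 2 describes the scaling and Section 3 the algorithm. Section 4 proves convergence up to the threshold, and Section 5 proves failure beyond it. Section 6 closes with some open questions.

## 2 Affine Scaling and the Dual Estimate

Let $L$ be the null space of $A$. A point $\bar x\in\boldsymbol F$ is a KKT point of (1.1) exactly when it minimizes $\nabla f(\bar x)^Tx$ over $\boldsymbol F$.

Fix $p\ge1$. For $x>0$ and $c\in\Re^n$, the *dual estimate* $s(x,c)$ is the minimizer of $s^TX^ps$ over $c+L^\perp$. It is linear in $c$, and it is the unique vector satisfying

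$$s\in c+L^\perp,\qquad X^ps\in L.\tag{2.1}$$

We put $\omega(x,c)=\|X^{p/2}s(x,c)\|$. This is a seminorm in $c$, and

$$\omega(x,c)^2=c^TX^ps(x,c),\qquad \omega(x,c)\le\|X^{p/2}c\|.\tag{2.2}$$

If $s=s(x,c)\neq0$, then $s$ has a positive component. Otherwise $-X^ps$ would be a recession direction of $\boldsymbol F$. For $f(x)=c^Tx$, the *long-step method* with fraction $\alpha\in(0,1)$ is

$$x_{k+1}=x_k-\alpha\,\frac{X_k^ps_k}{\max_i x_{k,i}^{p-1}s_{k,i}},\qquad s_k=s(x_k,c).\tag{2.3}$$

Each step covers exactly the fraction $\alpha$ of the distance to the boundary along its direction.

## 3 Outline of the Algorithm

We now extend (2.3) to nonlinear objectives.

### 3.1 Evaluating the step

Given a symmetric positive semidefinite matrix $H_k$ and a number $\lambda>0$, the trial step $d$ solves

$$\underset{d\in L}{\text{minimize}}\quad \nabla f_k^Td+\frac12d^TH_kd+\frac1{2\lambda}d^TX_k^{-p}d.\tag{3.1}$$

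This is a scaled trust-region step, parametrized by the multiplier $1/\lambda$ in place of the radius. By (2.1), its optimality condition reads

$$d=-\lambda X_k^p\,s(x_k,\nabla f_k+H_kd).\tag{3.2}$$

### 3.2 Accepting the step

The actual reduction is $Ared=f(x_k)-f(x_k+d)$. By (3.2), the predicted reduction is

$$Pred=-\nabla f_k^Td-\frac12d^TH_kd=\frac12d^TH_kd+\lambda\,\omega(x_k,\nabla f_k+H_kd)^2.\tag{3.3}$$

For a fixed $\eta\in(0,1)$, the step is accepted if

$$x_k+d\ge(1-\alpha)x_k\qquad\text{and}\qquad Ared\ge\eta\,Pred.\tag{3.4}$$

The first condition is tested before $f$ is evaluated.

### 3.3 The master algorithm

**Algorithm 3.1.**

Step 0. Choose $x_0\in\boldsymbol F$ with $x_0>0$, an exponent $p\ge1$, and $\alpha,\eta\in(0,1)$. Set $k=0$.

Step 1. Compute $s=s(x_k,\nabla f_k)$. If $s=0$, stop; $x_k$ is a KKT point.

Step 2. Choose $H_k$. Set $\lambda=\bar\lambda_k:=\alpha/\max_i x_{k,i}^{p-1}s_i$.

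Step 3. Solve (3.1). If (3.4) fails, halve $\lambda$ and repeat this step.

Step 4. Set $\lambda_k=\lambda$, $d_k=d$ and $x_{k+1}=x_k+d_k$. Increase $k$ by one and return to Step 1.

With $H_k=0$ this is first-order affine scaling with Armijo's rule, as studied in [16]. If $f$ is also linear, the first trial is always accepted and the algorithm is (2.3).

## 4 Global Convergence Analysis

**Problem Assumptions:**

$A_1$. The set $\boldsymbol F$ is bounded and contains a positive vector.

$A_2$. We have $1\le p\le3$, $0<\alpha<1$ and $\alpha\le2/(p+1)$.

$A_3$. The function $f$ is continuously differentiable on an open convex set $\Omega\supset\boldsymbol F$.

$A_4$. The matrices $H_k$ are symmetric, positive semidefinite and uniformly bounded.

Most of the analysis concerns the following sequences, which do not involve $f$.

**Definition 4.1.** A sequence of positive vectors $x_k\in\boldsymbol F$ is a *perturbed orbit for $c$* if there are $\lambda_k>0$ and $c_k\to c$ such that

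$$x_{k+1}=x_k-\lambda_kX_k^ps(x_k,c_k)\ge(1-\alpha)x_k,$$

and either $\sum_k\lambda_k=\infty$ or $\liminf_k\omega(x_k,c)=0$.

We shall prove that the accumulation points of a perturbed orbit minimize $c^Tx$ over $\boldsymbol F$. This is trivial if $c\in L^\perp$, so in Section 4.1 we assume $c\notin L^\perp$. The letter $C$ denotes positive constants that do not depend on $k$.

### 4.1 Important lemmas

We use one published result, due to Dikin, Stewart [13] and Todd [15]. *For a fixed affine subspace $E\subset\Re^n$, the minimizers of $y^TDy$ over $y\in E$ form a bounded set as $D$ ranges over the positive definite diagonal matrices.* The following consequence is also known; compare [17].

**Lemma 4.2.** *There is a constant $C$, depending on $L$ and $c$, such that for all $x>0$ and $c'\in\Re^n$,*

$$\|s(x,c')\|\le C\|c'\|,\qquad \|X^ps(x,c)\|\le C\,\omega(x,c)^2.$$

*Proof.* For the first bound, apply the quoted result to $c'+L^\perp$ for each $c'$ in a basis and use linearity. For the second, (2.1) and (2.2) show that $X^ps(x,c)/\omega(x,c)^2$ minimizes $y^TX^{-p}y$ over $\{y\in L:c^Ty=1\}$. □

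For a perturbed orbit, write

$$s_k=s(x_k,c_k),\quad \hat s_k=s(x_k,c),\quad \varepsilon_k=\|c_k-c\|,\quad \pi_k=\omega(x_k,c)^{2/p},\quad u_k=\lambda_kX_k^{p-1}s_k.$$

Then $\pi_k>0$, $x_{k+1,i}=x_{k,i}(1-u_{k,i})$ and $u_{k,i}\le\alpha$. Lemma 4.2 gives

$$\|s_k-\hat s_k\|\le C\varepsilon_k,\qquad |\hat s_{k,i}|\le C\min\{1,(\pi_k/x_{k,i})^p\}.\tag{4.1}$$

**Lemma 4.3.** *Assume $A_1$–$A_2$. After finitely many terms of a perturbed orbit are discarded, $c^Tx_k$ decreases strictly to a limit $v$. Put $g_k=c^Tx_k-v$ and $\theta_k=1-g_{k+1}/g_k\in(0,1)$. Then*

$$\pi_k\asymp g_k,\qquad \theta_k\asymp\lambda_kg_k^{p-1},\qquad \sum_k\theta_k=\infty.$$

*Proof.* Since $x_k-x_{k+1}\in L$, (4.1) gives

$$c^T(x_k-x_{k+1})=\lambda_k\hat s_k^TX_k^ps_k=\lambda_k\pi_k^p\,(1+O(\varepsilon_k)).\tag{4.2}$$

This proves the first assertion, and we may assume that $\sum_{l\ge k}\lambda_l\pi_l^p\le2g_k$. Either alternative in Definition 4.1 now gives $\liminf\pi_k=0$.

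We first bound $\pi_k$ from above. Let $y=X_k^p\hat s_k\in L$. By the Cauchy–Schwarz inequality,

$$\pi_k^p=c^Ty=\hat s_{k+1}^Ty\le\pi_{k+1}^{p/2}\,\|X_{k+1}^{-p/2}y\|.$$

We have $(1-u_i)^{-p}\le1+C|u_i|\le1+C\lambda_kx_i^{p-1}$, because $u_i\le\alpha<1$ and $s_k$ is bounded. Treating $x_i\le\pi_k$ and $x_i>\pi_k$ separately in (4.1) gives $x_i^{2p-1}\hat s_i^2\le C\pi_k^{2p-1}$. Hence

$$\|X_{k+1}^{-p/2}y\|^2=\sum_ix_i^p\hat s_i^2(1-u_i)^{-p}\le\pi_k^p(1+C\lambda_k\pi_k^{p-1}).$$

The last two displays yield

$$\pi_{k+1}\ge\pi_k(1+C\lambda_k\pi_k^{p-1})^{-1/p}\ge\pi_k-C\lambda_k\pi_k^p.$$

Summing from $k$ onward and using $\liminf\pi_l=0$, we obtain $\pi_k\le Cg_k$.

Next we bound $g_k$. Choose $\gamma>0$ smaller than each nonzero number among

$$\min\{\|s_J\|:s\in c+L^\perp\},\qquad J\subset\{1,\dots,n\}.$$

For each $J$ whose minimum is zero, fix $s^J\in c+L^\perp$ vanishing on $J$. The function $(c-s^J)^Tx$ has a constant value $v_J$ on $\boldsymbol F$.

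At iteration $k$, take $J=\{i:x_i^p\ge\pi_k^p/\gamma^2\}$. Then $\|\hat s_{k,J}\|\le\gamma$, so $s^J$ is defined, and

$$|c^Tx_k-v_J|=|(s^J)^Tx_k|\le C\pi_k.$$

There are finitely many values $v_J$, and $\pi_k\to0$. Thus $v_J=v$ for large $k$, and $g_k\le C\pi_k$.

The estimate for $\theta_k$ follows from (4.2). Finally, $\prod_k(1-\theta_k)=0$ because $g_k\to0$, so $\sum_k\theta_k=\infty$. □

A perturbed orbit need not converge, so the variables cannot be classified by their limits. We classify them by the ratios $r_{k,i}=x_{k,i}/g_k$.

**Lemma 4.4.** *Assume $A_1$–$A_2$. Let $N$ be the set of indices $i$ for which $r_{k,i}$ is bounded, and let $B$ be its complement. Let $L_N=\{y_N:y\in L\}$, and let $\bar s$ be any accumulation point of $\{s_k\}$.*

1) *For $i\in B$, $r_{k,i}\to\infty$. If $p>1$, every $r_{k,i}$ is bounded away from zero.*

2) *Every $x\in\boldsymbol F$ satisfies $x_N\in L_N$ and $c^Tx-v=\bar s_N^Tx_N$. In particular, $N\ne\emptyset$.*

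3) *The orthogonal projection of $s_{k,N}-\bar s_N$ onto $L_N$ tends to zero.*

*Proof.* By (4.1) and Lemma 4.3,

$$|u_i|\le C\theta_k\big(r_i^{-1}+\varepsilon_kr_i^{p-1}\big),\qquad |u_i|\le C\theta_kr_i^{p-1}.\tag{4.3}$$

Also $r_{k+1,i}=r_i(1-u_i)/(1-\theta_k)$. This is always at least $(1-\alpha)r_i$, and it is at least $r_i$ when $u_i\le\theta_k$.

Fix $Y\ge2C$. For large $k$, the first bound in (4.3) gives $u_i\le\theta_k$ whenever $Y\le r_i\le Y/(1-\alpha)$. So, for large $k$, $r_{k,i}\ge Y$ implies $r_{k+1,i}\ge Y$. Since $Y$ is arbitrarily large, an unbounded ratio tends to infinity.

If $p>1$, the second bound gives $u_i\le\theta_k$ whenever $r_i\le\delta:=C^{-1/(p-1)}$. Hence $r_{k+1,i}\ge\min\{r_{k,i},(1-\alpha)\delta\}$. This proves 1).

By 1) and (4.1), $s_{k,B}\to0$. Thus $\bar s_B=0$, and clearly $\bar s\in c+L^\perp$. Any accumulation point $\bar x$ of the orbit has $\bar x_N=0$ and $c^T\bar x=v$. Since $x-\bar x\in L$ for $x\in\boldsymbol F$, statement 2) follows. The set $N$ is nonempty because $g_k>0$.

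Fix a linear map $W:L_N\to L$ with $(Wy)_N=y$. Because $s_k-\bar s\in c_k-c+L^\perp$, every $y\in L_N$ satisfies

$$(s_{k,N}-\bar s_N)^Ty=(c_k-c)^TWy-s_{k,B}^T(Wy)_B=o(1)\|y\|.$$

This proves 3). □

### 4.2 Convergence when $p>1$

**Theorem 4.5.** *Assume $A_1$–$A_2$ and $p>1$. Every accumulation point of a perturbed orbit for $c$ minimizes $c^Tx$ over $\boldsymbol F$.*

*Proof.* We may assume $c\notin L^\perp$. If $s_{k,N}>0$ for infinitely many $k$, we can choose $\bar s$ with $\bar s_N\ge0$. Lemma 4.4(2) then shows that $v$ is the minimum value. Suppose therefore that for every large $k$ some $i\in N$ has $u_{k,i}\le0$. We derive a contradiction, dropping the index $k$ where possible.

The vectors $x_{k,N}$ and $x_{k,N}-x_{k+1,N}$ lie in $L_N$. Their norms are $O(g)$ and, by (4.3), $O(\theta g)$. Parts 2) and 3) of Lemma 4.4 give

$$\sum_{i\in N}x_is_i=g+o(g),\qquad \sum_{i\in N}x_is_iu_i=\theta g+o(\theta g).$$

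Since $x_is_i=g^{2-p}r_i^{2-p}u_i/\lambda$ and $\lambda g^{p-1}\asymp\theta$, it follows that

$$\sum_{i\in N}r_i^{2-p}u_i(u_i-\theta)=o(\theta^2).\tag{4.4}$$

Define

$$\phi(r)=\int_1^r\tau^{1-p}\,d\tau,\qquad \Phi_k=\sum_{i\in N}\phi(r_{k,i}),\qquad t_i=\frac{u_i-\theta}{1-\theta}.$$

By Lemma 4.4, $r_{k,i}\asymp1$ for $i\in N$, so $\Phi_k$ is bounded. Since $r_{k+1,i}=r_i(1-t_i)$,

$$\Phi_{k+1}-\Phi_k=\sum_{i\in N}r_i^{2-p}\phi(1-t_i).\tag{4.5}$$

For an index with $u_i\le0$ we have $t_i\le-\theta$, and therefore

$$\phi(1-t_i)\ge\phi(1+\theta)\ge\theta/4,\qquad t_iu_i\ge0.\tag{4.6}$$

There are two cases.

i) Suppose $\theta>\alpha$. Then every $t_i$ is negative and every term of (4.5) is positive. By (4.6), $\Phi_{k+1}-\Phi_k\ge\theta/C$.

ii) Suppose $\theta\le\alpha$. For all $t<1$,

$$\phi(1-t)\ge-t-\frac{(p-1)t^2}{2(1-\max\{t,0\})}.\tag{4.7}$$

For $t\le0$ this holds because $\phi''\ge-(p-1)$ on $[1,\infty)$. For $t>0$, Taylor's formula and $p\le3$ give

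$$\phi(1-t)+t\ge-(p-1)\int_0^t\frac{t-\tau}{(1-\tau)^3}\,d\tau=-\frac{(p-1)t^2}{2(1-t)}.$$

Now $1-\max\{t_i,0\}\ge(1-\alpha)/(1-\theta)$, and $A_2$ gives $(p-1)\theta\le(p-1)\alpha\le2(1-\alpha)$. Hence (4.7) implies

$$\phi(1-t_i)\ge-t_i-\frac{1-\theta}{\theta}\,t_i^2=-\frac{t_iu_i}{\theta}.$$

By (4.4) and (4.5),

$$\Phi_{k+1}-\Phi_k=\sum_{i\in N}r_i^{2-p}\Big[\phi(1-t_i)+\frac{t_iu_i}\theta\Big]+o(\theta).$$

Every bracket is nonnegative, and by (4.6) one of them is at least $\theta/4$. Again $\Phi_{k+1}-\Phi_k\ge\theta/C$ for large $k$.

Since $\sum_k\theta_k=\infty$, this contradicts the boundedness of $\Phi_k$. □

### 4.3 Convergence when $p=1$

For $p=1$ the ratios need not stay away from zero. However, the normalized variables in $N$ form a perturbed orbit of a smaller problem.

**Theorem 4.6.** *Assume $A_1$, $p=1$ and $0<\alpha<1$. Every accumulation point of a perturbed orbit for $c$ minimizes $c^Tx$ over $\boldsymbol F$.*

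*Proof.* We use induction on $\dim L$. The case $c\in L^\perp$, which includes $\dim L=0$, is trivial. Otherwise Lemma 4.3 gives $\lambda_k\asymp\theta_k$, so $\sum_k\lambda_k=\infty$. Put

$$y_k=\frac{x_{k,N}}{e^Tx_{k,N}},\qquad \mu_k=s_{k,N}^Ty_k,\qquad \boldsymbol F'=\{y\in L_N:e^Ty=1,\ y\ge0\}.$$

The $y_k$ are positive points of the polytope $\boldsymbol F'$. Its direction space $L'=L_N\cap e^\perp$ has smaller dimension than $L$.

By Lemma 4.4, $s_{k,N}^Tx_{k,N}=g_k+o(g_k)$, so $\mu_k>0$ for large $k$. Since $e^Tx_{k+1,N}=(1-\lambda_k\mu_k)\,e^Tx_{k,N}$, we have $0<1-\lambda_k\mu_k<1$. Consequently

$$y_{k+1}=y_k-\lambda_k'Y_k(s_{k,N}-\mu_ke)\ge(1-\alpha)y_k,\qquad \lambda_k'=\frac{\lambda_k}{1-\lambda_k\mu_k}\ge\lambda_k,$$

where $Y_k=\operatorname{diag}(y_k)$.

The vector $Y_k(s_{k,N}-\mu_ke)$ is a multiple of $y_k-y_{k+1}$, so it lies in $L'$. By Lemma 4.4(3), $s_{k,N}-\mu_ke\in c_k'+(L')^\perp$ for some $c_k'\to\bar s_N$. By (2.1), a tail of $\{y_k\}$ is therefore a perturbed orbit for $\bar s_N$ in $\boldsymbol F'$.

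By induction, its accumulation points minimize $\bar s_N^Ty$ over $\boldsymbol F'$. The minimum is nonnegative because $\bar s_N^Ty_k=g_k/e^Tx_{k,N}>0$. For $x\in\boldsymbol F$, the vector $x_N$ is a nonnegative multiple of a point of $\boldsymbol F'$. Hence $c^Tx-v=\bar s_N^Tx_N\ge0$. □

### 4.4 Main convergence theory

**Lemma 4.7.** *Assume $A_1$–$A_4$. Step 3 of Algorithm 3.1 ends after finitely many trials. If the algorithm does not stop, then $H_kd_k\to0$ and $\omega(x_k,\nabla f_k)\to0$.*

*Proof.* A trial step satisfies $d^TX_k^{-p}d\le-\lambda\nabla f_k^Td$, so $\|d\|\le C\lambda$. For $\lambda\le1$, (3.2) and Lemma 4.2 give $|d_i|\le C\lambda x_{k,i}$. Thus the first test in (3.4) holds for small $\lambda$. By uniform continuity of $\nabla f$ on $\boldsymbol F$, $|Ared-Pred|=o(\lambda)$ as $\lambda\to0$, uniformly in $k$.

Suppose $\omega(x_k,\nabla f_k)\ge\varepsilon>0$. By (2.2) and (3.3), $Pred\ge\lambda\varepsilon^2/4$ for small $\lambda$. So every $\lambda$ below a bound that depends on $\varepsilon$, but not on $k$, is accepted. Lemma 4.2 also gives $\bar\lambda_k\ge1/C$. Hence Step 3 ends, with $\lambda_k\ge\lambda(\varepsilon)>0$.

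The accepted predicted reductions are summable. By (3.3) and $A_4$, we get $H_kd_k\to0$ and $\lambda_k\,\omega(x_k,\nabla f_k+H_kd_k)^2\to0$. Therefore $\omega(x_k,\nabla f_k)\ge\varepsilon$ holds only finitely often. □

**Theorem 4.8.** *Assume $A_1$–$A_4$, and let Algorithm 3.1 generate an infinite sequence $\{x_k\}$.*

1) *If $f$ is convex on $\Omega$, every accumulation point is a global solution of (1.1). If $f$ is concave on $\Omega$, every accumulation point is a KKT point.*

2) *For any $f$, if $\{x_k\}$ converges, its limit is a KKT point.*

*Proof.* Suppose first that $\nabla f_k$ converges to some $c$. By (3.2) and Lemma 4.7, $\{x_k\}$ is a perturbed orbit for $c$, with $c_k=\nabla f_k+H_kd_k$. By Theorems 4.5 and 4.6, every accumulation point $\bar x$ minimizes $c^Tx=\nabla f(\bar x)^Tx$ over $\boldsymbol F$. This proves 2), and for 1) it remains to show that the gradients converge.

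All accumulation points have the same objective value. By Lemmas 4.2 and 4.7, each accumulation point $\bar y$ admits a vector in $\nabla f(\bar y)+L^\perp$ that vanishes on the support of $\bar y$. Hence

$$\nabla f(\bar y)^T(x-\bar y)=0\quad\text{for all }x\in\boldsymbol F\text{ with }\operatorname{supp}x\subset\operatorname{supp}\bar y.\tag{4.8}$$

Let $f$ be convex or concave, and let $\bar x,\bar y$ be accumulation points with $\operatorname{supp}\bar x\subset\operatorname{supp}\bar y$. The function $f(x)-\nabla f(\bar y)^Tx$ has a global extremum over $\Omega$ at $\bar y$. By (4.8) it takes the same value at $\bar x$. Thus $\nabla f(\bar x)=\nabla f(\bar y)$.

There are finitely many supports, so $\{\nabla f_k\}$ has finitely many accumulation points. Since $x_{k+1}\ge(1-\alpha)x_k$, every accumulation point $(\bar x,\bar y)$ of the pairs $(x_k,x_{k+1})$ has $\operatorname{supp}\bar x\subset\operatorname{supp}\bar y$. Therefore $\nabla f_{k+1}-\nabla f_k\to0$. A bounded sequence with these two properties converges. □

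When $H_k=0$, the theorem also covers exact line search over $\lambda\in[0,\bar\lambda_k]$. That step reduces $f$ at least as much as the backtracking step, so the proof of Lemma 4.7 still applies.

## 5 Failure Beyond the Threshold

Throughout this section, $p>1$ and $2/(p+1)<\alpha<1$. Equivalently, $0<1-\alpha<q_*$, where $q_*=(p-1)/(p+1)$.

### 5.1 Periodic profiles

Let $q\in(1-\alpha,q_*)$ and $\rho=(1-\alpha)/q<1$. Let $T$ be even, and identify $\Re^T$ with the $T$-periodic sequences. For a positive $z\in\Re^T$, called a *profile*, define $\sigma(z)\in\Re^T$ and $R(z)\in\Re^{T-1}$ by

$$\sigma(z)_j=\frac{z_j-qz_{j+1}}{z_j^p},\qquad R(z)_l=\sum_{j=0}^{T-1}\sigma(z)_j\,(z_{j+l}-z_j),\quad l=1,\dots,T-1.$$

A variable with values $q^kz_k$ obeys the affine-scaling recursion with $\lambda_k=q^{(1-p)k}$ and dual estimate $\sigma(z)_k$. Its relative decrease is always less than $\alpha$ when $z$ belongs to

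$$\mathcal Z=\{z>0:\ z_{j+1}>\rho z_j\ \text{for all }j\}.$$

This set is open and convex, and it contains $e$. We shall see that finitely many profiles, with all their shifts, form an orbit of a linear program if their vectors $R(z)$ sum to zero.

Profiles of period two determine the choice of $q$. If $z_j=m+(-1)^ja$, then

$$\sigma(z)_j=m^{1-p}\big[F_e(a/m)+(-1)^jF_o(a/m)\big],\tag{5.1}$$

where $F_e$ and $F_o$ are the even and odd parts of

$$F(t)=(1+q)(1+t)^{1-p}-2q(1+t)^{-p}.$$

Put $G(a)=(1-p)F_o(a)-aF_o'(a)$.

**Lemma 5.1.** *There are $\bar a\in(0,1)$ and $q\in(1-\alpha,q_*)$ such that:*

1) *$(1-\bar a)/(1+\bar a)>\rho$;*

2) *$F_e'<0$ on $(0,\bar a]$;*

3) *each of $F_o$, $F_o'$ and $G$ takes both signs on $(0,\bar a]$.*

*Proof.* For $q=q_*$, direct differentiation gives $F'(t)=-2pq_*t(1+t)^{-p-1}$. Thus $F''(0)<0$, and

$$F_o'(a)=pq_*a\big[(1-a)^{-p-1}-(1+a)^{-p-1}\big]>0,\qquad 0<a<1.$$

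Choose $\bar a$ so small that, for $q=q_*$, statement 1) holds and $F''<0$ on $[-\bar a,\bar a]$. We also have $F_o(\bar a)>0$, $F_o'(\bar a)>0$ and $G(\bar a)<0$. All these strict inequalities persist for $q$ slightly below $q_*$, and $F''<0$ gives 2).

For such a $q$, $F_o'(0)=(p+1)q-(p-1)<0$. So for small $a>0$ we have $F_o(a)<0$, $F_o'(a)<0$ and $G(a)>0$. □

We fix these values of $\bar a$ and $q$. They do not depend on $T$.

### 5.2 A separation lemma

**Lemma 5.2.** *For every sufficiently large even $T$, the only $h\in\Re^{T-1}$ with $h^TR(z)\ge0$ for all $z\in\mathcal Z$ is $h=0$.*

*Proof.* Define the real circulant matrix $M$ by $(Mz)_j=\sum_lh_l(z_{j+l}-z_j)$. The hypothesis says that

$$\sigma(z)^TMz\ge0\qquad\text{for all }z\in\mathcal Z.\tag{5.2}$$

For each $T$th root of unity $\zeta$, the sequence $(\zeta^j)_j$ is an eigenvector of $M$. Call its eigenvalue $\hat M(\zeta)$, and let $\Gamma=\{\zeta:\hat M(\zeta)=0\}$. Clearly $1\in\Gamma$. It suffices to show that $\Gamma$ contains every $T$th root of unity, for then $M=0$ and $h=0$.

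Suppose that $z\in\mathcal Z$ and $Mz=0$. Applying (5.2) to $z+ty$ gives

$$t\,\sigma(z)^TMy+t^2(\sigma'(z)y)^TMy+O(t^3)\ge0$$

for small $t$ of either sign. A circulant matrix is normal, so $M$ and its transpose have the same kernel. Hence

$$M\sigma(z)=0,\qquad (\sigma'(z)y)^TMy\ge0\quad\text{for all }y\in\Re^T.\tag{5.3}$$

*i) The root $-1$ belongs to $\Gamma$.* For $0\le a\le\bar a$, the profile $z(a)_j=1+(-1)^ja$ lies in $\mathcal Z$. By (5.1), inequality (5.2) becomes $T\hat M(-1)\,aF_o(a)\ge0$. Since $F_o$ takes both signs, $\hat M(-1)=0$. In particular, (5.3) holds at every $z(a)$.

*ii) For large $T$, the root $\zeta=\exp(2\pi\mathrm i/T)$ belongs to $\Gamma$.* Consider the complex sequences

$$y_j=\zeta^j\big(\beta_0+(-1)^j\beta_1\big),\qquad \beta=(\beta_0,\beta_1)\in\mathbb C^2.$$

The matrix $M$ multiplies $\beta_0$ by $m_0=\hat M(\zeta)$ and $\beta_1$ by $m_1=\hat M(-\zeta)$.

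The $j$th entry of $\sigma'(z(a))y$ is a combination of $y_j$ and $y_{j+1}$, with coefficients that depend only on $a$ and the parity of $j$. So $\sigma'(z(a))$ acts on $\beta$ through a $2\times2$ matrix $S(a,\zeta)$, which is affine in $\zeta$ and does not otherwise depend on $T$. Differentiating (5.1) with respect to $(m,a)$ at $m=1$ gives

$$S(a,1)=\begin{pmatrix}(1-p)F_e(a)-aF_e'(a)&F_e'(a)\\ G(a)&F_o'(a)\end{pmatrix}.$$

Apply (5.3) to the real and imaginary parts of $y$ and add the results. Since $T$ is even, we obtain

$$\operatorname{Re}\Big[\overline{m_0\beta_0}\,(S(a,\zeta)\beta)_0+\overline{m_1\beta_1}\,(S(a,\zeta)\beta)_1\Big]\ge0\tag{5.4}$$

for all $\beta\in\mathbb C^2$ and $a\in[0,\bar a]$.

Suppose that, for arbitrarily large even $T$, some $h$ satisfying (5.2) has $(m_0,m_1)\ne0$. Normalize these pairs and pass to a convergent subsequence. Then (5.4) holds at $\zeta=1$ for some unit vector $(m_0,m_1)$.

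Taking $\beta=(0,1)$ gives $(\operatorname{Re}m_1)F_o'(a)\ge0$. As $F_o'$ takes both signs, $\operatorname{Re}m_1=0$. Now take $\beta_0=1$. The term in $|\beta_1|^2$ vanishes, and the left side of (5.4) is a constant plus

$$\operatorname{Re}\big[\big(\overline{m_0}F_e'(a)+m_1G(a)\big)\beta_1\big].$$

This is bounded below in $\beta_1$ only if $\overline{m_0}F_e'(a)+m_1G(a)=0$, which must then hold for all $a\in[0,\bar a]$. By Lemma 5.1, $G$ has a zero in $(0,\bar a]$, and $F_e'\neq0$ there. So $m_0=0$. Since $G$ is not identically zero, $m_1=0$ as well. This contradiction proves ii).

*iii) The set $\Gamma$ is closed under multiplication.* Let $y$ be a real vector in $\ker M$. By (5.3), $\sigma(e+ty)\in\ker M$ for small $t$. Therefore the coefficient of $t^2$, whose entries are

$$\frac p2\big[\mu y_j^2+2q\,y_jy_{j+1}\big],\qquad \mu=p-1-(p+1)q>0,$$

lies in $\ker M$. Polarize this quadratic map and extend it bilinearly to complex vectors. Applying it to $(\zeta_1^j)_j$ and $(\zeta_2^j)_j$, with $\zeta_1,\zeta_2\in\Gamma$, gives

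$$\big[\mu+q(\zeta_1+\zeta_2)\big]\,\hat M(\zeta_1\zeta_2)=0.$$

If the bracket vanishes, then $\zeta_1+\zeta_2$ is real and nonzero. This forces $\zeta_2=\overline{\zeta_1}$, so $\zeta_1\zeta_2=1$. In either case $\zeta_1\zeta_2\in\Gamma$.

By ii) and iii), $\Gamma$ contains all $T$th roots of unity. □

**Lemma 5.3.** *For $T$ as in Lemma 5.2, every vector of $\Re^{T-1}$ is a finite sum of vectors $R(z)$ with $z\in\mathcal Z$, repetitions being allowed.*

*Proof.* Let $\mathcal S$ be the set of such sums. It is closed under addition.

The vectors $R'(z)y$, with $z\in\mathcal Z$ and $y\in\Re^T$, span $\Re^{T-1}$. Otherwise $h^TR$ would be constant on the convex set $\mathcal Z$ for some $h\ne0$. The constant would be $h^TR(e)=0$, contrary to Lemma 5.2.

Choose a basis $R'(z^\nu)y^\nu$, $\nu=1,\dots,T-1$. The inverse function theorem, applied to $t\mapsto\sum_\nu R(z^\nu+t_\nu y^\nu)$, shows that $\mathcal S$ has an interior point $w$.

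By Lemma 5.2, the convex cone generated by $R(\mathcal Z)$ lies in no closed half-space, so it is all of $\Re^{T-1}$. Write $-w$ as a nonnegative combination of vectors $R_\nu\in R(\mathcal Z)$. Replace the coefficients by positive rationals $n_\nu/n_0$, so close to them that

$$w'=-\sum_\nu\frac{n_\nu}{n_0}R_\nu$$

is still interior to $\mathcal S$. Then $0=n_0w'+\sum_\nu n_\nu R_\nu$ is interior to $\mathcal S$. A set that contains a neighborhood of zero and is closed under addition is the whole space. □

### 5.3 The counterexample

**Theorem 5.4.** *Let $p>1$ and $2/(p+1)<\alpha<1$. There exist a linear program of the form (1.1) with a bounded feasible set, and a positive feasible starting point, for which the long-step method (2.3) converges to a nonoptimal vertex.*

*Proof.* Take $T$ as in Lemma 5.2 and so large that $q\rho^{1-T}>T$. Let $z^0$ be the profile with $z^0_j=\rho^j$ for $0\le j<T$. Its relative decreases $1-qz^0_{j+1}/z^0_j$ equal $\alpha$ for $j\le T-2$ and $1-q\rho^{1-T}$ for $j=T-1$. Since $z^0_{T-1}$ is its smallest entry,

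$$\sum_{j=0}^{T-1}\sigma(z^0)_j\le(z^0_{T-1})^{1-p}\big[(T-1)\alpha+1-q\rho^{1-T}\big]<0.\tag{5.5}$$

By Lemma 5.3 there are $z^1,\dots,z^K\in\mathcal Z$ such that

$$\sum_{\nu=0}^KR(z^\nu)=0.\tag{5.6}$$

*The orbit.* Use one variable for each pair $(\nu,j)$ with $0\le\nu\le K$ and $0\le j<T$. For $k\ge0$ define

$$x_{k,(\nu,j)}=q^kz^\nu_{j+k},\qquad s_{k,(\nu,j)}=\sigma(z^\nu)_{j+k},\qquad \lambda_k=q^{(1-p)k}.$$

Then $x_k>0$ and $x_k\to0$. Moreover,

$$x_k-x_{k+1}=\lambda_kX_k^ps_k,\qquad \max_i\frac{x_{k,i}-x_{k+1,i}}{x_{k,i}}=\alpha,\tag{5.7}$$

the maximum being attained in the block $\nu=0$. By (5.6), for all $k,l\ge0$,

$$s_l^Tx_k=q^k\sum_\nu\sum_j\sigma(z^\nu)_j\,z^\nu_{j+k-l}=\kappa q^k,\qquad \kappa=s_0^Tx_0.\tag{5.8}$$

Here $\kappa>0$, because $(1-q)\kappa=s_0^T(x_0-x_1)=s_0^TX_0^ps_0$ and $s_0\ne0$.

*The program.* Put $c=s_0$ and $\gamma=e^Tx_0/\kappa>0$. With two more variables $\xi$ and $\chi$, consider

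$$\begin{array}{rl}\text{minimize}&c^Tx\\ \text{subject to}&(s_l-c)^Tx=0,\quad l=1,\dots,T-1,\\ &c^Tx+\xi=2\kappa,\\ &(e-\gamma c)^Tx+\chi=1,\\ &x\ge0,\quad\xi\ge0,\quad\chi\ge0.\end{array}\tag{5.9}$$

Feasible points satisfy $e^Tx\le1+2\gamma\kappa$, so the feasible set is bounded. Since $e^Tx_k=q^ke^Tx_0$, (5.8) shows that the positive vectors

$$\tilde x_k=(x_k,\xi_k,1),\qquad \xi_k=\kappa(2-q^k),$$

are feasible.

*The method follows this orbit.* Let $\tilde L$ be the null space of the equations in (5.9), and let $\tilde c=(c,0,0)$. Since $s_k$ is $T$-periodic in $k$,

$$(s_k,0,0)\in\tilde c+\tilde L^\perp,\qquad (s_k,1,0)\in\tilde L^\perp.$$

Put $\tau_k=(\xi_{k+1}-\xi_k)/\xi_k^p>0$ and

$$\tilde s_k=\frac{(\lambda_ks_k,-\tau_k,0)}{\lambda_k+\tau_k}=(s_k,0,0)-\frac{\tau_k}{\lambda_k+\tau_k}(s_k,1,0)\in\tilde c+\tilde L^\perp.$$

By (5.7),

$$(\lambda_k+\tau_k)\tilde X_k^p\tilde s_k=\tilde x_k-\tilde x_{k+1}\in\tilde L.$$

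By (2.1), $\tilde s_k$ is the dual estimate at $\tilde x_k$, and the step has the direction prescribed in (2.3). The two added variables do not decrease, so the largest relative decrease is still exactly $\alpha$. Thus (2.3), started at $\tilde x_0$, generates $\{\tilde x_k\}$.

*The limit is not optimal.* The iterates converge to the vertex $(0,2\kappa,1)$, whose objective value is zero. Let $w$ have entries one in the block $\nu=0$ and zero elsewhere. For every $l$, the number $s_l^Tw$ is the negative sum in (5.5). So $(s_l-c)^Tw=0$ and $c^Tw<0$. For small $t>0$, the vector $x=tw$ therefore extends to a feasible point of (5.9) with negative objective value. □

Theorems 4.8 and 5.4 together determine the threshold.

**Corollary 5.5.** *Let $1\le p\le3$ and $0<\alpha<1$. The following statements are equivalent, where a run that stops is regarded as converging to its last iterate.*

1) *$\alpha\le2/(p+1)$.*

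2) *For every linear program satisfying $A_1$ and every positive feasible starting point, all accumulation points of (2.3) are optimal.*

3) *For every problem satisfying $A_1$ and $A_3$ with $f$ convex on $\Omega$, and every run of Algorithm 3.1 satisfying $A_4$, all accumulation points are optimal.*

## 6 Concluding Remarks

For Dikin's scaling, $2/3$ is the largest fraction of the distance to the boundary that guarantees optimality on all degenerate linear programs. The same fraction suffices for every continuously differentiable convex objective over a polytope. The admissible fraction grows as the exponent decreases, and for the square-root scaling every fixed fraction below one is safe.

Several questions remain.

- Theorem 5.4 is an existence result, and we have not bounded the size of the program. How fast must the dimension grow as $\alpha$ decreases to $2/3$?
- We construct one failing orbit. Can failure occur from an open set of starting points for every $\alpha>2/3$?
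- Some variables in the example grow by a large factor in a single step. The threshold may be different for rules that also limit relative increases.
- The analysis uses linear constraints and a scaling that ignores the sign of the gradient. The corresponding question for nonlinear equality constraints with the Coleman–Li matrix, the setting of [3], is not settled here.
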